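# CONDITIONS FOR ASYMPTOTICALLY OPTIMAL SELECTION AMONG ARBITRARY ESTIMATES OF A NORMAL MEAN, WITH APPLICATION TO SPLINE SMOOTHING

Claude

*Autonomous unpublished manuscript*

One of $M$ estimates of the mean of an $N(\mu,\sigma^2I_n)$ vector is to be selected, using the data from which they were computed. The estimates are arbitrary Borel maps. Suppose that at each parameter value under consideration one of them has error at most $\sigma r$, except with probability $\delta$. If $r/\log M\to\infty$ and $\log(1/\delta)/(\log M)^2\to\infty$, and either $\sigma$ is known or $r^2=o(n)$, then some randomized rule comes within $o_p(\sigma^2r^2)$ of the smallest realized squared error. It is therefore asymptotically optimal whenever that error is of order $\sigma^2r^2$. No weaker condition on $r$, $\delta$ and $M$ suffices in all dimensions. The rule comes from the minimax theorem and depends on $r$ and $\delta$; a tail condition removes this dependence. Penalized regression and splines serve as applications.

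*AMS subject classifications.* 62G05, 62J07, 62C20.

*Key words and phrases.* Asymptotic optimality, estimator selection, nonlinear estimates, unknown variance, smoothing splines, free-knot splines.

**1. Introduction.** Let $y$ be an $n$-dimensional normal vector with mean $\mu$ and covariance $\sigma^2I$, and write $\theta=(\mu,\sigma)$. We are given $M=M_n\ge2$ candidate estimates $f_1(y),\dots,f_M(y)$ of $\mu$, where the $f_j$ are known Borel maps. Their losses are $L_j=\|f_j(y)-\mu\|^2$. A selection rule $\hat\jmath$ is a possibly randomized function of the same $y$. As in Li (1986), it is called asymptotically optimal (a.o.) if

$$L_{\hat\jmath}\big/\min_jL_j\to1\quad\text{in probability.}\tag{1.1}$$

For ridge regression, Li proved that $C_L$ (Mallows, 1973) is a.o. once the smallest total risk, in units of $\sigma^2$, tends to infinity, however slowly. He suggested that no rule can be a.o. without this condition. He obtained the same conclusion for generalized cross-validation (Craven and Wahba, 1979), which does not use $\sigma$, by adding consistency and a condition on the eigenvalues of the design.

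Our question is which feature of ridge regression makes optimal selection possible. Li's argument uses linearity throughout, and shows along the way that loss and risk are asymptotically equal. For finite families, we find that a weak one-sided form of this last property is enough. Linearity and continuity are not needed.

Let $\Theta_n$ be any set of parameter values, let $r_n>0$, and put

$$\delta_n=\sup_{\theta\in\Theta_n}\ \min_jP_\theta\{L_j>\sigma^2r_n^2\}.$$

The index attaining the minimum may vary with $\theta$, and nothing is asked of the other candidates. We seek a rule for which

$$\frac{L_{\hat\jmath}-\min_jL_j}{\sigma^2r_n^2}\to0\quad\text{in probability, uniformly on }\Theta_n.\tag{1.2}$$

This gives (1.1) whenever $\sigma^2r_n^2/\min_jL_j$ is bounded in probability. When $\sigma$ is known, such a rule exists under the two conditions

$$\text{(A.1)}\qquad r_n/\log M_n\to\infty,$$

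$$\text{(A.2)}\qquad \log(1/\delta_n)/(\log M_n)^2\to\infty.$$

When $\sigma$ is unknown we add consistency:

$$\text{(A.3)}\qquad r_n^2/n\to0.$$

For bounded $M$, (A.1) and (A.2) say only that $r_n\to\infty$ and $\delta_n\to0$, at any rates. Neither involves the dimension, and no moment of the loss has to exist.

The conditions are sharp. If sequences $r_n,\delta_n,M_n$ violate (A.1) or (A.2), then in suitable dimensions there are candidates for which every rule fails (1.2). Also, (A.3) cannot be relaxed to $r_n^2\le cn$ for any $c>0$. One of our examples shows that diverging risk alone does not permit an a.o. choice even between two nonlinear estimates.

The rule depends on $r_n$ and $\delta_n$. Under an exponential tail bound for one candidate, a single rule serves for all $r_n$. As an application, smoothing splines, convex penalized fits and free-knot splines can be compared with arbitrary competitors, without knowledge of $\sigma$ and without conditions on the design. These are existence theorems for normal errors. We do not provide an efficient algorithm.

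Most earlier work concerns linear or affine estimates. See Li (1987), Kneip (1994) and Arlot and Bach (2009) for selection, and Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec (2018) and Bellec and Yang (2019) for aggregation. For such estimates the risk need only dominate $\log M$; the stronger requirement (A.1) is the price of arbitrary candidates.

Bellec and Zhang (2021) select among Lipschitz estimates by the unbiased risk estimate of Stein (1981), with $\sigma$ known. Their remainder involves the Jacobians and can grow with $n$. Baraud, Giraud and Huet (2014) allow arbitrary estimates and unknown $\sigma$. Their bound loses a constant factor and contains the cost of approximating each estimate by a preassigned list of linear spaces. Splitting the data with added noise (Nemirovski, 2000; Oliveira, Lei and Tibshirani, 2021) also applies to arbitrary estimates. It requires $\sigma$, and it evaluates the estimates at a higher noise level, where they may behave quite differently.

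Our proof is Bayesian. We show that, for every finitely supported prior on $\Theta_n$, the posterior is narrow in every direction compared with $\sigma r_n$, although its radius may be of that order. Differences of losses are affine in $\mu$, so the data nearly determine them. The comparison of two exchangeable posterior draws is borrowed from statistical physics. The narrowness resembles the overlap concentration of Barbier (2021), which holds on average over a perturbation of the model; here the model is fixed.

**2. Selection at a given scale.** This section is devoted to the main result.

THEOREM 1. *Assume* (A.1) *and* (A.2), *and either that $\sigma$ is known or that* (A.3) *holds. Then* (1.2) *holds for a randomized rule that depends only on the candidates, $r_n$, $\delta_n$, and $\sigma$ if it is known.*

We prove a finite-sample form.

PROPOSITION 2.1. *There is an absolute constant $C_0$ with the following property. Let $0<\alpha<1$ and $1\le b\le r^2$, and suppose that*

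$$\varepsilon=\left(\frac{\log(M/\alpha)}{\alpha\sqrt b}\right)^{1/4}+\frac r{\sqrt n}\le\frac1{C_0}.$$

*Then there is a randomized choice of a nonempty set $\hat J(y)$, not using $\sigma$, such that for every $\theta$ with $\min_jP_\theta\{L_j>\sigma^2r^2\}\le e^{-b}$, with probability at least $1-\alpha$,*

$$\{j:L_j=\min_iL_i\}\subset\hat J\subset\{j:L_j\le\min_iL_i+C_0\varepsilon\sigma^2r^2\}.\tag{2.1}$$

To deduce Theorem 1 under (A.3), take $b=\min\{r_n^2,\log(1/\delta_n)\}$ and $\alpha=(\log M/\sqrt b)^{1/2}$. Then $\alpha\to0$ and $\varepsilon\to0$, and any member of $\hat J$ may be selected. If $\sigma$ is known, append independent $N(0,\sigma^2)$ coordinates to $y$, and zeros to $\mu$ and the $f_j$. The losses are unchanged, and $r/\sqrt n$ becomes as small as we wish.

Below, $C$ and the constants implied by $O(\cdot)$ are absolute, and $C_0$ is chosen last. Thus we may assume that $r/\sqrt n$ is small and that $\alpha\sqrt b$ is a large multiple of $\log(M/\alpha)$.

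The randomized choices of $\hat J$ form a convex, weak\* compact subset of a finite power of $L^\infty(\mathbb R^n)$. For each $\theta$, the probability that (2.1) fails is affine and continuous on this set. By the minimax theorem, it suffices to find a rule whose average failure probability is at most $\alpha$ for each finitely supported prior on the parameters in question.

Fix such a prior. From now on $\theta$ is drawn from it, $\Pi_y$ is the posterior, and $\theta'$ is a further draw from $\Pi_y$. Given $y$, the points $\theta$ and $\theta'$ are independent and identically distributed.

Put $k=\log(4M/\alpha)$. We shall construct a set $\mathcal G=\mathcal G(y)$ of support points and a number $\tau=\tau(y)$ with three properties:

(2.2) $P\{\theta\notin\mathcal G(y)\}\le\alpha/2$.

(2.3) Each point of $\mathcal G$ has $\tau/2\le\sigma\le2\tau$ and $\min_jL_j\le\sigma^2r^2$. The means of any two points of $\mathcal G$ are within $C\tau r$.

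(2.4) If two subsets of $\mathcal G$ have posterior probability at least $e^{-k}$, then the posterior averages of $\mu$ over them are within $w=C\varepsilon\tau r$.

These imply the proposition, as follows. If $\Pi_y(\mathcal G)<e^{-k}$, choose $\hat J$ arbitrarily. Otherwise let $\bar\mu$ be the posterior average of $\mu$ over $\mathcal G$, and put

$$d_j=\|f_j-\bar\mu\|,\qquad d_*=\min_jd_j,\qquad\hat J=\{j:d_j\le d_*+2w\}.$$

For any unit vector $u$, (2.4) shows that the part of $\mathcal G$ where $\langle u,\mu-\bar\mu\rangle>w$ has posterior probability less than $e^{-k}$. Apply this to the directions of $\pm(f_j-\bar\mu)$. Outside a part of $\mathcal G$ of posterior probability at most $2Me^{-k}=\alpha/2$, we get

$$\big|L_j-d_j^2-\|\mu-\bar\mu\|^2\big|\le2wd_j\quad\text{for all }j.$$

A minimizer of $L_j$ then satisfies $d_j^2-2wd_j\le d_*^2+2wd_*$, so it belongs to $\hat J$. The losses of two members of $\hat J$ differ by at most $8wd_*+12w^2$. By (2.3), $d_*\le C\tau r$, and (2.1) follows.

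The construction needs a distance between parameters. Let $d$ be the one with line element $(\|d\mu\|^2+n\,d\sigma^2)^{1/2}/\sigma$, and let $B(\theta,x)$ denote its closed balls. It is unchanged by translating and rescaling the data. Along a path of length $l$, $\sigma$ changes by a factor of at most $e^{l/\sqrt n}$. Hence, with $d=d(\theta,\theta')$ and $\Delta=(\|\mu'-\mu\|^2+n(\sigma'-\sigma)^2)^{1/2}/\sigma$,

$$d/2\le\Delta\le2d\quad\text{whenever }\min(d,\Delta)\le\sqrt n/2.\tag{2.5}$$

Let $S_\theta(y)=(\mu-y)/\sigma^2$ be the gradient in $y$ of the log density. If $d\le\sqrt n/2$, then $|\sigma^2/\sigma'^2-1|\le4d/\sqrt n$, and so

$$\|S_{\theta'}(y)-S_\theta(y)\|\le18d/\sigma\quad\text{for }\|y-\mu\|\le3\sigma\sqrt n.\tag{2.6}$$

For each support point fix an index $j(\theta)$ with $P_\theta\{L_{j(\theta)}>\sigma^2r^2\}\le e^{-b}$. Call $\theta$ *good at $y$* if

$$\|f_{j(\theta)}(y)-\mu\|\le\sigma r\quad\text{and}\quad\big|\|y-\mu\|-\sigma\sqrt n\big|\le\sigma r.$$

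We use the Gaussian concentration inequality: a 1-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6). It shows that $\theta$ fails to be good with probability at most $3e^{-b/4}$.

By (2.5), a good point with index $j$ is within distance $5r$ of $(f_j(y),\|y-f_j(y)\|/\sqrt n)$. So two good points with the same index are within $10r$ of each other. Put $m_\theta(y)=\Pi_y(B(\theta,10r))$. For every $p>0$,

$$P\{m_\theta(y)\le p\}\le3e^{-b/4}+Mp.\tag{2.7}$$

Indeed, if $\theta$ is good and $m_\theta(y)\le p$, then the good points with index $j(\theta)$ have total posterior probability at most $p$.

The first lemma says that the posterior is concentrated in a single ball, although there are $M$ possible centres.

LEMMA 2.1. *There are absolute constants $A$ and $c_1>0$ such that $P\{d(\theta,\theta')>Ar\}\le e^{-2c_1b}$.*

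PROOF. By symmetry it suffices to treat pairs with $\sigma'\ge\sigma$, at the cost of a factor 2. Condition on $\theta$ and normalize so that $\theta=(0,1)$. Then $y$ has the standard normal density $\varphi$. For a support point $a=(\mu_a,\sigma_a)$ with $\sigma_a\ge1$, put

$$D_a=\|\mu_a\|/\sigma_a,\qquad\kappa_a=1-\sigma_a^{-2},\qquad\psi_a(y)=S_a(y)-S_\theta(y)=\mu_a/\sigma_a^2+\kappa_ay.$$

Suppose $\theta$ and $a$ are both good at $y$. There are unit vectors $u,u'$ such that $y$ and $(y-\mu_a)/\sigma_a$ are within $r$ of $\sqrt n\,u$ and $\sqrt n\,u'$. Then $\psi_a(y)$ is within $2r$ of $\sqrt n(u-u'/\sigma_a)$, and $\mu_a/\sigma_a$ is within $2r$ of $\sqrt n(u/\sigma_a-u')$. These two vectors have the same length, which is at least $\sqrt n(1-1/\sigma_a)$. Therefore

$$\big|\|\psi_a(y)\|-D_a\big|\le4r,\qquad\sqrt n(1-1/\sigma_a)\le D_a+2r.\tag{2.8}$$

Let $A_0$ be a large constant, fixed below. If $D_a\le A_0r$, then (2.5) and (2.8) give $d(a,\theta)\le Ar$ with $A=4A_0+4$.

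Put $s=b/100$. For $D_a>A_0r$, let $G_a$ be the set of $y$ such that

- $\theta$ and $a$ are good at $y$;
- $m_\theta(y)$ and $m_a(y)$ are at least $e^{-s/4}$;
- the points that are not good at $y$ have posterior probability at most $e^{-b/8}$.

By (2.7) and Markov's inequality, these requirements hold for $a=\theta'$ outside an event of unconditional probability at most $CMe^{-s/4}$. It remains to bound the average over $\theta$ of $\sum_a\int_{G_a}\Pi_y(a)\varphi(y)\,dy$. This sum is at most

$$V=\sum_a\int_{G_a}\omega_a\varphi,\qquad\text{where }\omega_a(y)=\Pi_y(a)\big/\Pi_y(B(a,30r)).$$

Take $y\in G_a$ and $\|\xi\|\le4s/D_a$, so that $\|\xi\|\le r$. The gradient of the logarithm of a mixture density is an average of the gradients for its components. By (2.6), on the segment from $y$ to $y+\xi$ we thus have $\nabla\log\omega_a=O(r)$ and $\nabla\log(m_a/m_\theta)=\psi_a(y)+O(r)$. Hence

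$$\log\frac{\omega_a(y+\xi)}{\omega_a(y)}=O(s/A_0),\qquad\log\frac{(m_a/m_\theta)(y+\xi)}{(m_a/m_\theta)(y)}=\langle\psi_a(y),\xi\rangle+O(s/A_0).\tag{2.9}$$

Consider the affine bijections $T_a^\pm y=y\pm s\psi_a(y)/D_a^2$, whose Jacobians are $J^\pm=(1\pm s\kappa_a/D_a^2)^n$. For $y\in G_a$, (2.8) gives

$$\|T_a^\pm y-y\|\le2s/D_a,\qquad\langle\psi_a(y),T_a^\pm y-y\rangle=\pm s+O(s/A_0),\qquad\kappa_a\le3D_a/\sqrt n.$$

It follows that

$$J^+J^-\varphi(T_a^+y)\varphi(T_a^-y)\ge\varphi(y)^2e^{-22s^2/D_a^2}\ge\varphi(y)^2e^{-O(s/A_0)}.$$

Fix $A_0\ge32$ so large that each term $O(s/A_0)$ above is at most $s/16$ in absolute value. The Cauchy–Schwarz inequality and a change of variables yield

$$V\le e^{s/8}(V^+V^-)^{1/2},\qquad V^\pm=\int\sum_{a:\,z\in T_a^\pm G_a}\omega_a(z)\,\varphi(z)\,dz.\tag{2.10}$$

We claim that the sum inside this integral is at most $M$. Fix $z$ and the sign. For each $a$ in the sum let $y_a\in G_a$ be the preimage of $z$, and let $y^*$ be the preimage belonging to the largest $D_a$. Then $\|y^*-y_a\|\le4s/D_a$ for every $a$ in the sum. By (2.9),

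$$m_a(y^*)\ge e^{-5s}\,m_\theta(y^*)\,m_a(y_a)\ge e^{-6s}>e^{-b/8}.$$

So $B(a,10r)$ contains a point that is good at $y^*$. Group the $a$'s by the index of such a point. Each group has diameter at most $30r$, so its weights $\omega_a(z)$ add up to at most 1. This proves the claim, and gives $V^-\le M$.

For $z\in T_a^+G_a$, (2.9) gives $m_a(z)/m_\theta(z)\ge e^{s/2}$, whence $m_\theta(z)\le e^{-s/2}$. Thus $V^+\le MP\{m_\theta(y)\le e^{-s/2}\mid\theta\}$. Average (2.10) over $\theta$, using Jensen's inequality and (2.7). The result is $EV\le2M^{3/2}e^{-s/8}$. Since $b$ is a large multiple of $\log M$, the lemma holds with $c_1=1/2000$. □

The second lemma provides a smooth centre for the posterior, which replaces the irregular candidates in the rest of the argument.

LEMMA 2.2. *Let $1\le\rho\le\sqrt n$ and $0<t\le1$. Let $\ell_a$ be finitely many smooth functions on $\mathbb R^n$ whose gradients $\psi_a$ satisfy $\|\psi_a\|\le\rho$ and $\|\nabla\psi_a\|_{\rm op}\le\rho/\sqrt n$. Put $p_a=e^{\ell_a}/\sum_{a'}e^{\ell_{a'}}$, and let $g(x)$ minimize*

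$$z\mapsto\sum_ap_a(x)\exp\{t\|\psi_a(x)-z\|^2/2\}.$$

*If $x$ is standard normal and $s>0$, then the nonnegative variable*

$$\Lambda=\log\sum_{a,a'}p_ap_{a'}\exp\{s\langle g,\psi_a-\psi_{a'}\rangle\}$$

*satisfies $E\Lambda\le12s^2\rho^3/\sqrt t$.*

PROOF. Nonnegativity is Jensen's inequality. Let $Q$ have weights proportional to $p_a\exp\{t\|\psi_a-g\|^2/2\}$, and let $\Gamma$ be the covariance matrix of $\psi_a$ under $Q$. The minimizer satisfies $g=E_Q\psi_a$, so $\|g\|\le\rho$, and it is smooth by the implicit function theorem. Differentiation in a direction $\xi$ gives

$$(I+t\Gamma)\nabla g\,\xi=E_Q\nabla\psi_a\,\xi+\operatorname{Cov}_Q(\psi_a,\langle\chi_a,\xi\rangle),$$

where $\chi_a=\psi_a+t\nabla\psi_a(\psi_a-g)$ has length at most $3\rho$. Since $\|(I+t\Gamma)^{-1}\Gamma^{1/2}\|_{\rm op}\le1/(2\sqrt t)$, any scalar variable $Y$ satisfies

$$\|(I+t\Gamma)^{-1}\operatorname{Cov}_Q(\psi_a,Y)\|^2\le E_QY^2/(4t).$$

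Summing over an orthonormal basis of directions, we bound the Frobenius norm:

$$\|\nabla g\|_F\le\rho+3\rho/(2\sqrt t)\le\beta,\qquad\text{where }\beta=3\rho/\sqrt t.$$

We must show that $E\Lambda\le4s^2\beta\rho^2$. Since $\Lambda\le2s\rho^2$, we may assume $s\beta\le1/2$. For $|u|\le s$, the map $T_ux=x+ug(x)$ is then a diffeomorphism. By Stein's identity $E\langle x,g\rangle=E\operatorname{tr}\nabla g$, the Kullback–Leibler divergence of the law of $T_ux$ from that of $x$ is

$$E\{u^2\|g\|^2/2+u\operatorname{tr}\nabla g-\log\det(I+u\nabla g)\}\le2u^2\beta^2.$$

Here we used $|\operatorname{tr}X-\log\det(I+X)|\le\|X\|_F^2$ for $\|X\|_F\le1/2$. By Pinsker's inequality, the two laws are within $|u|\beta$ in total variation.

Put $F=\log\sum_ae^{\ell_a}$ and $h=\langle g,\nabla F\rangle$, so that $|h|\le\rho^2$. The derivative of $F(T_ux)$ in $u$ is $\langle g(x),\nabla F(T_ux)\rangle$, which is within $|u|\beta\rho^2$ of $h(T_ux)$. Its expectation is therefore within $3|u|\beta\rho^2$ of $Eh(x)$. Integration gives

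$$E\{F(T_sx)+F(T_{-s}x)-2F(x)\}\le3s^2\beta\rho^2.$$

Finally, $\ell_a(x+\xi)\ge\ell_a(x)+\langle\psi_a(x),\xi\rangle-\|\xi\|^2/2$. So $\Lambda$ exceeds the expression in braces by at most $s^2\rho^2$. □

PROOF OF (2.2) AND (2.3). Among balls of radius $Ar$ centred at support points, let $K=K(y)$ have the largest posterior probability. Let $\tau(y)$ be a power of 2 within a factor $\sqrt2$ of the standard deviation at its centre. Every point of $K$ has $\sigma/2\le\tau(y)\le2\sigma$. By Lemma 2.1, outside an event of probability at most $2e^{-c_1b}$,

$$\theta\in K\quad\text{and}\quad\Pi_y(K^c)\le e^{-c_1b}.\tag{2.11}$$

Set

$$\rho=36Ar,\qquad t_0=c_1b/(16\rho^2),\qquad s_0=(k\alpha\sqrt b)^{1/2}/r^2.$$

Fix $\theta$ and one of the at most three powers of 2, say $\tau$, in $[\sigma/2,2\sigma]$. Put $v_a=\tau S_a(y)$, and let $p_a$ be the posterior conditioned on $B(\theta,2Ar)$. Let $z_\theta$ minimize $\sum_ap_a\exp\{t_0\|v_a-z\|^2/2\}$, and define

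$$\Lambda_\theta=\log\sum_{a,a'}p_ap_{a'}\exp\{s_0\langle z_\theta-v_\theta,v_a-v_{a'}\rangle\}.$$

In terms of $x=(y-\mu)/\sigma$, the log posterior odds of $a\in B(\theta,2Ar)$ against $\theta$ are

$$\text{const}+\sigma\langle x,\mu_a-\mu\rangle/\sigma_a^2+(1-\sigma^2/\sigma_a^2)\|x\|^2/2,$$

and $|1-\sigma^2/\sigma_a^2|\le8Ar/\sqrt n$. Replace $\|x\|^2/2$ by a smooth radial function that agrees with it for $\|x\|\le2\sqrt n$, has gradient at most $3\sqrt n$, and has Hessian of operator norm at most 1. The resulting functions $\ell_a$ satisfy the hypotheses of Lemma 2.2.

Apply the lemma with $t=t_0\tau^2/\sigma^2$ and $s=s_0\tau^2/\sigma^2$. When $\theta$ is good, the replacement has no effect, $\psi_a=(\sigma/\tau)(v_a-v_\theta)$, and $\Lambda=\Lambda_\theta$. Hence

$$E_\theta\big(\Lambda_\theta\,1\{\theta\text{ good}\}\big)\le Cs_0^2r^4/\sqrt b=Ck\alpha.$$

From here on take $\tau=\tau(y)$. Let $\mathcal G(y)$ consist of the good points that satisfy (2.11) and

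$$\Lambda_\theta\le C_1k,\qquad\big|\|y-\mu\|/\sigma-\sqrt n\big|\le\varepsilon r.\tag{2.12}$$

Apply Markov's inequality to each of the three possible values of $\tau$. For a large absolute $C_1$, it shows that the first inequality excludes probability at most $\alpha/4$. The second excludes at most $2/(\varepsilon r)^2\le4/\sqrt b$, by Chebyshev's inequality. This proves (2.2). Property (2.3) follows from goodness, (2.5) and $\mathcal G\subset K$. □

PROOF OF (2.4). Fix $y$. We first show that $z_\theta$ hardly depends on $\theta\in\mathcal G$. Let $z_0$ minimize the $t_0$-strongly convex function

$$\Phi_K(z)=\log\sum_{a\in K}\Pi_y(a)\exp\{t_0\|v_a-z\|^2/2\}.$$

The point $z_\theta$ minimizes the same expression with $K$ enlarged to $B(\theta,2Ar)$. All the $v_a$ involved lie within $2\rho$ of $v_\theta$, and hence so do both minimizers. For such $z$, (2.11) shows that the enlargement raises $\Phi_K(z)$ by at most $2e^{-c_1b}e^{8t_0\rho^2}\le2$. Strong convexity gives

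$$\|z_\theta-z_0\|\le2/\sqrt{t_0}\le Cr/\sqrt b.\tag{2.13}$$

Let $H,H'\subset\mathcal G$ have posterior probability at least $e^{-k}$, and let $\bar v,\bar v'$ be the posterior averages of $v_a$ over them. Restrict the double sum in $\Lambda_\theta$ to $H\times H'$, or to $H'\times H$. Since $p_a\ge\Pi_y(a)$ on $K$, Jensen's inequality and (2.12) give

$$s_0|\langle z_\theta-v_\theta,\bar v-\bar v'\rangle|\le(C_1+2)k\quad\text{for every }\theta\in\mathcal G.$$

Average the inner product over $\theta\in H$ and over $\theta\in H'$, and subtract. By (2.13),

$$\|\bar v-\bar v'\|^2\le Ck/s_0+Crb^{-1/2}\|\bar v-\bar v'\|.$$

As $k/s_0\le C\varepsilon^2r^2$, we conclude that $\|\bar v-\bar v'\|\le C\varepsilon r$.

It remains to pass from $v_\theta$ to $\mu$. On $\mathcal G$, the second part of (2.12) gives

$$v_\theta=\tau n\,\frac{\mu-y}{\|\mu-y\|^2}+O(\varepsilon r).$$

The derivative of the inversion $q\mapsto q/\|q\|^2$ is $\|q\|^{-2}$ times a reflection, and its second derivative is $O(\|q\|^{-3})$. Expand about $q=\mu_1-y$, where $\mu_1$ is the mean of one fixed point of $\mathcal G$. Here $\|q\|$ is of order $\tau\sqrt n$, and $\|\mu-\mu_1\|\le C\tau r$. So, for a reflection $R$ and a vector $v$ that do not depend on $\theta\in\mathcal G$,

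$$v_\theta=v+\frac{\tau n}{\|q\|^2}R\mu+O(\varepsilon r+r^2/\sqrt n).$$

The remainder is $O(\varepsilon r)$, and $\tau n/\|q\|^2$ is of order $1/\tau$. Averaging over $H$ and $H'$ gives (2.4). This establishes Proposition 2.1 and Theorem 1. □

**3. Unknown scale and spline smoothing.** The set $\hat J$ contains the best index with high probability at every scale where its hypotheses hold. Different scales can therefore be combined by the method of Lepski (1990).

THEOREM 2. *Fix $0<c\le1$ and $0<\gamma\le2$. There is a randomized rule, depending only on the candidates, $c$, $\gamma$, and $\sigma$ if it is known, with the following property. Suppose that $r_n^{\gamma/2}/\log M_n\to\infty$, that* (A.3) *holds unless $\sigma$ is known, and that for each $\theta\in\Theta_n$ some $j$ satisfies*

$$P_\theta\{L_j>\sigma^2x^2\}\le\exp(-cx^\gamma)\quad\text{for all }x\ge r_n.\tag{3.1}$$

*Then* (1.2) *holds.*

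PROOF. For $i\ge0$, let $\hat J_i$ be given by Proposition 2.1 with $r=2^i$, $b=c2^{\gamma i}$ and $\alpha=\alpha_i=(\log M/\sqrt b)^{1/2}$. If $\sigma$ is known, append coordinates until the second term of $\varepsilon$ is smaller than the first. If the numerical hypotheses of the proposition fail, let $\hat J_i$ contain all indices. Select a member of $\bigcap_{i\ge i_0}\hat J_i$, where $i_0$ is the least integer for which this set is nonempty. If there is no such integer, select arbitrarily.

Let $i^*$ be the least $i$ with $2^i\ge r_n$. Then (2.1) holds at $i^*$, and all $\hat J_i$ with $i\ge i^*$ contain the best index, outside an event of probability at most $\sum_{i\ge i^*}\alpha_i$. This geometric sum tends to 0. Outside that event $i_0\le i^*$, so $\hat\jmath\in\hat J_{i^*}$. The value of $\varepsilon$ at $i^*$ tends to 0, and (1.2) follows. □

Two large classes of estimates satisfy (3.1). The first consists of the nonexpansive maps, those with $\|f(y)-f(y')\|\le\|y-y'\|$. It includes the fitted values of ridge regression, smoothing splines, and least squares with any convex penalty. To such a candidate attach the number $EL_j/\sigma^2$.

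The second consists of the least squares fits on the best $s\ge1$ columns of an $n\times p$ matrix $X$. When $X$ is a truncated power basis, these are splines whose knots are chosen freely among the design points. They are in general discontinuous in $y$. To such a candidate attach the number

$$\sigma^{-2}\|\mu-\mu_s\|^2+s\log(ep/s),$$

where $\mu_s$ is the combination of $s$ columns nearest to $\mu$.

COROLLARY. *Suppose at least one candidate belongs to these classes, and let $q_n^2$ be the smallest attached number. The other candidates, and all design matrices, are arbitrary. If $q_n/\log M_n\to\infty$ and $q_n^2/n\to0$, then the rule of Theorem 2 with $c=1/32$, $\gamma=2$ and $\sigma$ unknown satisfies*

$$L_{\hat\jmath}=\min_jL_j+o_p(\sigma^2q_n^2).$$

*If in addition all candidates are nonexpansive, the rule is a.o.*

PROOF. We verify (3.1) with $r_n=14q_n$ for the candidate $f$ that attains $q_n$. If $f$ is nonexpansive, this is immediate from Gaussian concentration.

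For a best subset fit, let $Z$ be the largest length of the projection of $y-\mu$ on the span of $\mu_s$ and $s$ columns. From $\|y-f\|\le\|y-\mu_s\|$ we get

$$\|f-\mu\|^2\le\|\mu_s-\mu\|^2+2Z(\|f-\mu\|+\|\mu_s-\mu\|),$$

so $\|f-\mu\|\le\|\mu_s-\mu\|+2Z$. There are at most $(ep/s)^s$ such spans. A union bound gives $\|f-\mu\|\le\sigma(7q_n+2u)$ except with probability $e^{-u^2/2}$. Take $u=x/4$.

If all candidates are nonexpansive, the Gaussian Poincaré inequality gives $\operatorname{Var}\sqrt{L_j}\le\sigma^2$, and hence $E\sqrt{L_j}\ge\sigma(q_n-1)$ for each $j$. By concentration and a union bound, $\min_jL_j\ge\sigma^2q_n^2/2$ with probability tending to 1. This gives (1.1). □

In the example of Li (1986) where generalized cross-validation fails, the smallest total risk is of order $n^{1/2}$. The corollary applies there to any grid of ridge parameters of polynomial size that contains a value with risk of this order.

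**4. Necessity of the conditions.** The dimension is at our disposal in the first part of the next theorem, so the sequences there are indexed by $\nu$.

THEOREM 3. *Let $r_\nu>0$, $0\le\delta_\nu\le1$ and $M_\nu\ge2$ violate* (A.1) *or* (A.2). *Then there are dimensions $n_\nu$, families of $M_\nu$ candidates, and parameter sets with $\sigma=1$ known, such that $\min_jP_\theta\{L_j>r_\nu^2\}\le\delta_\nu$ throughout and no rule satisfies* (1.2). *With $\sigma$ unknown,* (A.3) *cannot be replaced in Theorem 1 by $r_n^2\le cn$ for any $c>0$.*

Drop the subscript and put $b=\min\{r^2,\log(1/\delta)\}$. Along a subsequence, one of three cases occurs:

- $r$ is bounded;
- $r\to\infty$ and $\delta\ge\delta_0>0$;
- $b\to\infty$ and $\log M\ge c\sqrt b$ for some $c>0$.

Candidates may be repeated, so we are free to use fewer than $M$. Write $\Phi$ for the standard normal distribution function.

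In the first case take $n=1$, $\mu=\pm r$, and the two constant candidates $\pm r$. At one of the two means, any rule has excess loss $4r^2$ with probability at least $\Phi(-r)$. Examples 1 and 2 settle the other two cases, and Example 3 proves the last assertion of the theorem.

EXAMPLE 1. Put $h=r/2$, $p=\Phi(-h)$ and $m=\lfloor\delta_0/p\rfloor$. Let $\mu$ range over $\{-h,h\}^m\times\{0\}$, and take

$$f_1(y)=(h\operatorname{sign}y_1,\dots,h\operatorname{sign}y_m,\ r).$$

Let $f_2$ be the same vector with the sign reversed at the $i\le m$ for which $|y_i|$ is least. Then $L_1=r^2(1+N)$, where $N$ is binomial $(m,p)$. So $P\{L_1>r^2\}\le\delta_0$. Also $L_2=L_1\pm r^2$.

Under the uniform prior, the posterior odds that $y_i$ has the correct sign are $e^{2h|y_i|}$. Moreover,

$$P\{|y_i|\le1/h\}\ge\Phi(-h)-\Phi(-h-1/h)\ge(1-e^{-1})p.$$

Thus, for large $r$, some $|y_i|$ is at most $1/h$ with probability at least $1-e^{-\delta_0/2}$. On that event each candidate is the worse one with posterior probability at least $1/(1+e^2)$. Hence (1.2) fails for every rule. Since $N$ is bounded in probability, (1.1) fails too, although both risks are of order $r^2\to\infty$.

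EXAMPLE 2. We use random coding near capacity, as in Polyanskiy, Poor and Verdú (2010). Put $h=r/(8\sqrt b)\ge1/8$, $p=\Phi(-h)$ and $n=\lceil b/p\rceil$. Let $\mu$ range over the cube $\{-h,h\}^n$, and let $f_1=h\operatorname{sign}y$ coordinatewise.

Then $L_1=r^2N/(16b)$, where $N$ is binomial with mean between $b$ and $2b$. Therefore $P\{L_1>r^2\}\le e^{-16b}Ee^N\le e^{-b}$. If $b=r^2$, then $n\le16b$ and this probability is zero. In either case it is at most $\delta$.

Put $X_i=2\mu_iy_i$ and $W_i(z)=\log(1+ze^{-X_i})$ for $0<z\le1$. The density of $X_i$ at $x$ is at most $Cpe^{x/2}$. Hence

$$EW_i(z)^l\le Cp\sqrt z,\qquad l=1,2,3.\tag{4.1}$$

Also $EW_i(1)\ge p\log2$. Since $P\{X_i\le-1\}\ge p/C$ and $P\{X_i\ge0\}\ge1/2$, we have $\operatorname{Var}W_i(1)\ge p/C$.

For a vertex $v$ of the cube, let $\lambda(v)$ be the log likelihood ratio of $v$ against the uniform mixture over the cube. Then $\lambda(\mu)=n\log2-\sum_iW_i(1)$. By Lyapunov's theorem it is asymptotically normal, with variance of order $b$.

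Draw $K=\lceil\exp E\lambda(\mu)\rceil$ independent uniform vertices, called codewords, and let $\mu$ be one of them chosen at random. List the codewords $v$ with

$$\lambda(v)\ge T=\log K-c\sqrt b/2.$$

The candidates $f_2,\dots,f_M$ are the first $M-1$ entries of the list, with vacancies filled by $f_1$. Three facts hold.

First, the expected number of false codewords on the list is at most $Ke^{-T}=e^{c\sqrt b/2}=o(M)$. By asymptotic normality, the true codeword is a candidate with probability at least $1/2+c'-o(1)$, for some $c'>0$.

Second, any rule picks the true codeword while $\lambda(\mu)\le\log K-u$ with probability at most $e^{-u}$. Indeed, on that event its density is at most $Ke^{-u}$ times the mixture density. Taking $u=b^{1/4}$, we see that the rule picks the true codeword with probability at most $1/2+o(1)$.

Third, the false entries are far from $\mu$. Let $|v-\mu|_0$ be the number of coordinates in which $v$ and $\mu$ differ. We have

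$$\sum_vz^{|v-\mu|_0}e^{\lambda(v)-\lambda(\mu)}=\exp\sum_iW_i(z).$$

So, given $\mu$ and $y$, the expected number of false entries with $|v-\mu|_0\le\eta b$ is at most

$$K2^{-n}z^{-\eta b}\exp\Big\{\lambda(\mu)-T+\sum_iW_i(z)\Big\}.$$

By (4.1), the logarithm of this is at most

$$-b\log2+\eta b\log(1/z)+Cb\sqrt z+O_p(\sqrt b).$$

It tends to $-\infty$ if $z$, and then $\eta<1/2$, are chosen small. Also $N\ge\eta b$ with probability tending to 1.

Consequently, with probability at least $c'-o(1)$, $\min_jL_j=0$ while $L_{\hat\jmath}\ge\eta r^2/16$. This holds even if the best rule is used for each set of codewords. Some fixed set of codewords therefore defeats every rule.

EXAMPLE 3. Fix $0<\eta<1/2$, and take $f_1=0$, $f_2=\eta^2y$ and $r^2=4\eta^2n$. Under one prior let $\mu=0$ and $\sigma=1$. Under another let $\sigma^2=1-\eta^2$ and $\mu\sim N(0,\eta^2I)$. The second prior gives probability tending to 1 to $\|\mu\|\le\sigma r$, so we may work on a parameter set with $\delta_n=0$.

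Under both priors $y$ is standard normal. Yet $(L_2-L_1)/n$ tends to $\eta^4$ under the first and to $-\eta^4$ under the second. No rule can satisfy (1.2) under both. As $\eta$ may be arbitrarily small, Theorem 3 is proved. □
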